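# Sparsity without Variational Coherence: Early-Stopped Mirror Descent for General Non-Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the implicit sparse regularization of early-stopped mirror descent requires neither convexity nor variational coherence of the risk. For any smooth function on a box, in any dimension, mirror descent with the hyperbolic entropy of parameter $\beta$ has at most of order $\log^2(1/\beta)/\epsilon^4$ iterates that are not $\epsilon$-stationary, and this order is attained. We deduce that, for a general smooth non-convex model, mirror descent on the unpenalized empirical risk stays sparse and finds an approximate stationary point of the population risk. The sample size is polylogarithmic in the dimension, and the stopping rule uses only the training data. If the population landscape is benign, the algorithm attains the parametric rate, and it attains the rate of $\ell_1$-penalized estimators when the remaining features are irrelevant. Finally, we prove that a two-layer network trained in this way from a data-independent initialization learns sparse single-index models with unknown polynomial link, including noisy sparse phase retrieval, and sums of such models with disjoint supports. The proofs replace the usual fixed reference point by a comparison between the bounded range of the dual variables and the energy dissipated by the primal ones.

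## 1 Introduction

A central task in high-dimensional statistics is to fit a model with $n$ parameters to $m\ll n$ observations when only a few parameters matter. The natural empirical risk is often non-convex, as in phase retrieval, index models and neural networks. The established remedy is to impose sparsity explicitly, through a penalty, a constraint, thresholding or pruning. For penalties and constraints there is a general theory, which transfers properties of the population risk to stationary points of the regularized problem [10, 14, 15].

An alternative is to let the algorithm find the sparse solution. Mirror descent with the hyperbolic entropy [12], or the closely related gradient descent under a Hadamard parametrization, does so in linear regression if it is stopped early [19, 20, 25]. Wu and Rebeschini [22, 23] carried this phenomenon to a non-convex problem. They proved that early-stopped mirror descent is nearly minimax-optimal for noisy sparse phase retrieval, and they suggested extending the approach to other non-convex settings.

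Their proof shows that the negative gradient points towards one fixed vector, the signal, along the whole trajectory. This quantitative form of *variational coherence* [26] is obtained by tracking signs and ratios of individual coordinates. It uses an isotropic design, a signal with no small non-zero entries, and a data-dependent initial coordinate. Most non-convex models offer no such reference point.

General results on non-convex mirror descent, such as [24], do not fill the gap. They measure stationarity in the geometry of the mirror map, which nearly ignores the coordinates close to zero. For the hyperbolic entropy with parameter $\beta$, converting them to gradient bounds costs a power of $1/\beta$, and sparsity requires $\beta\ll1/n$. By that time the algorithm may have fitted the noise. Chen, Li and So [7] show that a small Bregman residual can indeed fail to certify stationarity.

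In the present work, we develop a theory that needs no reference point.

- **Optimization.** The number of iterates that are not $\epsilon$-stationary, in the ordinary coordinatewise sense, is at most of order $\log^2(1/\beta)/\epsilon^4$ (Theorem 1). Both exponents are optimal (Theorem 2).
- **Implicit sparsity in general smooth models.** With a sample size polynomial in $\log n$ and $1/\epsilon$, the iterates stay sparse. An explicit stopping rule returns an approximate stationary point of the population risk (Theorem 3). Nothing is assumed about the landscape.
- **Fast rates.** Away from the minimizers, the two quantifiers in variational coherence can be exchanged. It is enough that each point has its own target of small $\ell_1$-norm (Theorem 4).
- **Learning without a data-dependent start.** A two-layer network with both layers trained jointly learns sparse index models with unknown link, from a sample of size polynomial in the sparsity and in $\log n$ (Theorem 5).

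The exponents in our sample sizes are not optimized. For the model of [23], the requirement of order $k^2$ proved there is smaller than ours.

The main idea is that a coordinate close to zero barely moves, but its dual variable keeps integrating the gradient, and the dual variables have a range of order $\log(1/\beta)$. A large partial derivative therefore cannot persist. For it to change, the iterate must move, and movement lowers the objective. A qualitative relative of this observation, that bounded dual variables force a limit point to be critical, appears in [2]. An $\epsilon^{-4}$ bound is known for a different algorithm, regret matching$^+$ [1].

Earlier statistical analyses of this kind of implicit regularization, apart from [22, 23], mainly treat losses that are convex in the regression vector [17, 18, 19, 20, 25]. This includes the convex surrogate for single-index models in [9]. Incremental learning in mirror flows is described for convex quadratic losses in [3], and Bregman iterations are used to train sparse networks in [5].

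Section 2 describes the setting and Section 3 the algorithm. Section 4 states the results, and Section 5 checks their assumptions in examples. The proofs are in Section 6 and the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf x_{\mathcal A}$ for the restriction of $\mathbf x$ to $\mathcal A\subseteq[n]$. The number of non-zero entries of $\mathbf x$ is $\|\mathbf x\|_0$, and $\|\cdot\|_{L^q}$ is the $L^q$-norm of a random variable. Tensors carry the Frobenius norm. Lipschitz constants and distances are Euclidean unless stated otherwise. We assume $n\ge2$. The constant $c$ may change from line to line.

## 2 Sparse non-convex estimation

Given i.i.d. observations $Z_1,\dots,Z_m$ and a loss $\ell$, the empirical and population risks are

$$F(\mathbf x)=\frac1m\sum_{j=1}^m\ell(\mathbf x;Z_j),\qquad f(\mathbf x)=\mathbb E[F(\mathbf x)].\tag{1}$$

We assume that both are differentiable, with $\nabla f=\mathbb E[\nabla F]$. In noisy phase retrieval, $Z=(\mathbf A,Y)$ with $Y=(\mathbf A^\top\mathbf x^\star)^2+\varepsilon$, and $\ell(\mathbf x;Z)=\frac14((\mathbf A^\top\mathbf x)^2-Y)^2$.

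Variational coherence asks for a single vector $\mathbf x^\star$ such that

$$\langle\nabla F(\mathbf x),\mathbf x-\mathbf x^\star\rangle\ge0\tag{2}$$

throughout the region visited by the algorithm. Local search with an $\ell_1$-constraint needs much less. It only needs that for each suboptimal $\mathbf x$ there is *some* $\mathbf y$ in the $\ell_1$-ball with $\langle\nabla f(\mathbf x),\mathbf x-\mathbf y\rangle>0$. We will show that a condition of this weaker kind suffices for mirror descent, which is not told the radius of the ball.

For sparse phase retrieval, thresholded Wirtinger flow is nearly minimax-optimal [6]. For sparse index models, neural networks are known to have sample size logarithmic in the dimension when training includes a pruning step [21] or weight perturbations designed around the sparsity [8]. Those results have a sharp dependence on the sparsity. Our concern is whether such steps are needed at all.

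## 3 Mirror descent algorithms

Fix $R\ge1$ and $0<\beta\le1$, and let $\mathcal X=[-R,R]^n$. The hyperbolic entropy is

$$\Phi(\mathbf x)=\sum_{i=1}^n\Big(x_i\operatorname{arcsinh}(x_i/\beta)-\sqrt{x_i^2+\beta^2}\Big).\tag{3}$$

We write $D_\Phi$ for its Bregman divergence, and set

$$L=\operatorname{arcsinh}(R/\beta)\asymp\log(2R/\beta),\qquad\delta=e^{-L/3}.$$

In terms of the dual variable $\boldsymbol\Theta^t=\nabla\Phi(\mathbf X^t)$, mirror descent on $\mathcal X$ with step size $\eta$ is

$$\boldsymbol\Theta^{t+1}=\Pi(\boldsymbol\Theta^t-\eta\mathbf G^t),\qquad\mathbf X^{t+1}=\beta\sinh\boldsymbol\Theta^{t+1}.\tag{4}$$

Here $\mathbf G^t$ is the gradient of the objective at $\mathbf X^t$, and $\Pi$ clips each coordinate to $[-L,L]$. The box only keeps the coordinates bounded and does not favor sparse vectors. If the iterates stay in its interior, as in Section 5.2, then (4) is the algorithm of [23], which is equivalent to unnormalized exponentiated gradient [12, 13].

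**Definition 1.** A point $\mathbf x\in\mathcal X$ is *$\epsilon$-stationary* for $f$ if, for every $i$, either $|\partial_if(\mathbf x)|\le\epsilon$ or $x_i=-R\operatorname{sign}\partial_if(\mathbf x)$.

In the interior of the box this means $\|\nabla f(\mathbf x)\|_\infty\le\epsilon$. The definition does not involve the mirror map.

When the objective is $F$, we stop at the first time $\widehat T$ at which $\mathbf X^t$ is $\epsilon$-stationary for $F$ and

$$\langle\nabla F(\mathbf X^t),\mathbf X^t-\mathbf y\rangle\le\epsilon(1+\|\mathbf y\|_1)\quad\text{for all }\mathbf y\in\mathcal X.\tag{5}$$

Condition (5) is equivalent to $\langle\mathbf G^t,\mathbf X^t\rangle+R\sum_i(|G_i^t|-\epsilon)_+\le\epsilon$, so it can be checked in linear time. Every stationary point of $F+\epsilon\|\cdot\|_1$ satisfies both conditions. A rule based on the size of the gradient was used for linear regression in [17].

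## 4 Main results

We begin with two deterministic results.

**Theorem 1.** *Let $\nabla f$ be $H$-Lipschitz on $\mathcal X$, and let $f(\mathbf X^0)-\min_{\mathcal X}f\le\Delta$. Run (4) on $f$ with $\eta\le1/(4HR)$. For every $0<\epsilon\le L/\eta$, the number of times $t\ge0$ at which $\mathbf X^t$ is not $\epsilon$-stationary is at most*

$$\frac{5L}{\eta\epsilon}+\frac{3200\,H^2R\Delta L^2}{\eta\epsilon^4}.\tag{6}$$

**Theorem 2.** *There are universal constants $c,c_1>0$ with the following property. Let $\epsilon,\eta\in(0,1]$, $R=2$ and $L\ge c_1\log(2/\epsilon)$. Then there are $n$, $f$ and $\mathbf X^0$, with $H\le4$ and $\Delta\le8$, such that no iterate with $t\le cL^2/(\eta\epsilon^4)$ is $(\epsilon/2)$-stationary.*

For the statistical results, we collect the constants of the model in one number $\Lambda$.

**Assumption 1.** Let $\Lambda\ge2$, $\nu\ge1$ and $H,R\in[1,\Lambda]$. We have $f\ge0$, $f(\mathbf X^0)\le\Lambda$ and $\|\mathbf X^0\|_0\le\Lambda$. A deterministic convex set $\mathcal D\subseteq\mathcal X$ contains all points of $\mathcal X$ within distance $1$ of $\{\mathbf x\in\mathcal X:f(\mathbf x)\le f(\mathbf X^0)+1\}$. For all $\mathbf x,\mathbf y\in\mathcal D$, $i\in[n]$ and $q\ge2$:

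- (a) $\|\nabla f(\mathbf x)\|_2\le\Lambda$ and $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|_2\le H\|\mathbf x-\mathbf y\|_2$.
- (b) $\|\partial_i\ell(\mathbf x;Z)\|_{L^q}\le\Lambda q^\nu$ and $\|\partial_i\ell(\mathbf x;Z)-\partial_i\ell(\mathbf y;Z)\|_{L^q}\le\Lambda q^\nu\|\mathbf x-\mathbf y\|_2$.
- (c) $\|\nabla\ell(\mathbf x;Z)-\nabla\ell(\mathbf y;Z)\|_\infty\le K(Z)\|\mathbf x-\mathbf y\|_1$, where $\mathbb E[K(Z)]\le(n\Lambda)^\nu$.

The initial point may depend on the data. In that case our conclusions hold whenever it satisfies the stated conditions.

We call $\mathcal S\subseteq[n]$ *invariant* if it contains the support of $\mathbf X^0$, has at most $\Lambda$ elements, and $\partial_if(\mathbf x)=0$ for all $i\notin\mathcal S$ and all $\mathbf x\in\mathcal D$ supported on $\mathcal S$. This is the situation when the other features are centered noise.

**Theorem 3.** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. There are constants $c,c_1,c_2$, depending only on $\nu$, such that the following holds. Run (4) on $F$ with*

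$$\eta\le1/(20\Lambda^4),\qquad L\ge c_1\log(nm\Lambda),\qquad m\ge(\Lambda L/\epsilon)^{c_2}.$$

*Then, with probability at least $1-n^{-10}$:*

1. *$\widehat T\le c\Lambda^5L^2/(\eta\epsilon^5)$.*
2. *There is a set $\mathcal A$ of at most $c\Lambda^{12}L^2/\epsilon^{10}$ coordinates with $\|\mathbf X^t_{\mathcal A^c}\|_1\le\delta$ for all $t\le\widehat T$. If $\mathcal S$ is invariant, we may take $\mathcal A=\mathcal S$.*
3. *The output $\widehat{\mathbf X}=\mathbf X^{\widehat T}$ is $2\epsilon$-stationary for $f$, satisfies $f(\widehat{\mathbf X})\le f(\mathbf X^0)+1/\Lambda$, and obeys*

$$\langle\nabla f(\widehat{\mathbf X}),\widehat{\mathbf X}-\mathbf y\rangle\le2\epsilon(1+\|\mathbf y\|_1)\quad\text{for all }\mathbf y\in\mathcal X.\tag{7}$$

The choice $L=c_1\log(nm\Lambda)$ corresponds to a polynomially small $\beta$. It makes the required sample size polynomial in $\Lambda$, $1/\epsilon$ and $\log n$.

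To obtain rates of estimation, we add a condition on the population landscape.

**Assumption 2.** Let $k\le\Lambda$, $\gamma,r\in[1/\Lambda,1]$ and $\mu\in[1/\Lambda,H]$. There is a set $\mathcal X^\star$ of $k$-sparse minimizers of $f$ on $\mathcal X$, with value $f^\star$, zero gradient and mutual distances at least $3r$, such that for all $\mathbf x\in\mathcal X$:

- (a) If $f^\star+\gamma\le f(\mathbf x)\le f(\mathbf X^0)+1/\Lambda$, then some $\mathbf y\in\mathcal X$ satisfies
$$\|\mathbf y\|_1\le\Lambda\quad\text{and}\quad\langle\nabla f(\mathbf x),\mathbf x-\mathbf y\rangle\ge1/\Lambda.\tag{8}$$
- (b) If $f(\mathbf x)\le f^\star+2\gamma$, then some $\mathbf x^\star\in\mathcal X^\star$ satisfies $\|\mathbf x-\mathbf x^\star\|_2\le r$ and $\langle\nabla f(\mathbf x),\mathbf x-\mathbf x^\star\rangle\ge\mu\|\mathbf x-\mathbf x^\star\|_2^2$.

The target $\mathbf y$ in (8) may depend on $\mathbf x$ arbitrarily. Part (b) says that the minimizers are non-degenerate.

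**Theorem 4.** *Let Assumptions 1 and 2 hold. There are constants $c,c_1,c_2$, depending only on $\nu$, such that the following holds. Run (4) on $F$ with $\eta\le1/(20\Lambda^4)$, $L\ge c_1(H/\mu)\log(nm\Lambda)$ and $m\ge(\Lambda L)^{c_2}$. Put*

$$\lambda_\star=\frac1{nm}+\max_{\mathbf x^\star\in\mathcal X^\star}\|\nabla F(\mathbf x^\star)\|_\infty.$$

*With probability at least $1-n^{-10}$, there is a time $t\le\eta^{-1}((\Lambda L)^c+L/\lambda_\star)$ with*

$$\operatorname{dist}(\mathbf X^t,\mathcal X^\star)\le\frac{160\sqrt s\,\lambda_\star}{\mu},\tag{9}$$

*where $s\le(\Lambda L)^c$. If there is an invariant set $\mathcal S$ with $|\mathcal S|\le k$, then (9) holds with $s=k$, and Assumption 2(a,b) is needed only where $\|\mathbf x_{\mathcal S^c}\|_1\le\delta$.*

Our last result gives a global guarantee from a fixed initial point. Here $n$ is the number of inputs. Let $\mathbf A\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and

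$$\mathbb E[Y\mid\mathbf A]=\sum_bg_b(\mathbf A^\top\mathbf x_b^\star).\tag{10}$$

The links $g_b$ are unknown and square-integrable. The unit vectors $\mathbf x_b^\star$ have disjoint supports $\mathcal S_b$, whose union $\mathcal S$ has $k$ elements. We normalize $\mathbb E[Y^2]\le1$ and assume $\|Y\|_{L^q}\le q^\nu$ for $q\ge2$.

Fix a degree $J$, and let $p^\star$ be the $L^2$-projection of $\mathbb E[Y\mid\mathbf A]-\mathbb E[Y]$ onto polynomials of degree at most $J$. With $h_j$ the orthonormal Hermite polynomials, consider the weight-normalized network

$$p(\mathbf a)=\sum_{j=1}^J\sum_{l=1}^nv_{jl}\,h_j\Big(\frac{\mathbf a^\top\mathbf w_{jl}}{\|\mathbf w_{jl}\|_2}\Big),\qquad v_{jl}^0=0,\quad\mathbf w_{jl}^0=\mathbf e_l.\tag{11}$$

We train all its parameters by (4), with $R=2$ and the loss $\frac12(p(\mathbf A)-Y)^2$. Let $p_t$ be the network at time $t$.

**Theorem 5.** *There are constants $c_1,c_2$, depending only on $J$ and $\nu$, such that the following holds. Let $\epsilon\in(0,1]$, $L\ge c_1\log(nm)$ and $\mathcal T=(kL/\epsilon)^{c_2}$. If $m\ge\mathcal T^3$ and $\eta\le\mathcal T^{-2}$, then, with probability at least $1-n^{-10}$,*

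$$\mathbb E_{\mathbf A}\big[(p_t(\mathbf A)-p^\star(\mathbf A))^2\big]\le\epsilon\qquad\text{whenever }\mathcal T\le\eta t\le2\mathcal T.$$

**Comparison with explicit regularization.** In regular models with noise level $\sigma$, the gradient at the truth has $\ell_\infty$-norm of order $\sigma\sqrt{\log n/m}$. With an invariant set, (9) is then of order $(\sigma/\mu)\sqrt{k\log n/m}$. This is the rate of $\ell_1$-penalized estimators [14], and it is nearly minimax-optimal for sparse phase retrieval [6]. Without an invariant set, $k$ is replaced by a bound on the number of coordinates that the path activates.

**The price of giving up coherence.** The warm-up time in [23] is nearly linear in $\log(1/\beta)$. By Theorems 1 and 2, the worst case over smooth functions is quadratic. The exponent $4$, against $2$ for Euclidean gradient descent, is also a property of the algorithm.

**Role of the initialization.** After rescaling $Y$, the case $J=2$ of Theorem 5 covers noisy sparse phase retrieval. It needs no lower bound on the non-zero entries and no selection of an initial coordinate. For any fixed $J$, the network has $O(n^2)$ parameters, whereas regression on all monomials has order $n^J$. The links may have any information exponent up to $J$.

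### 4.1 Proof ideas

Consider continuous time, and take $H$, $R$ and $\Delta$ of order one. A partial derivative of size $\epsilon$ drives its dual variable across the whole range in time $L/\epsilon$. If a point is not $\epsilon$-stationary, the gradient must therefore have changed by order $\epsilon$ during the preceding window of that length. The iterate has then traveled a distance of order $\epsilon$. By the Cauchy–Schwarz inequality, this dissipates energy of order $\epsilon^3/L$. There can be only $L/\epsilon^3$ such windows, which gives (6). For Theorem 2, we let one direction slide slowly while it rotates the gradient in two small coordinates.

Sparsity comes from the same dual variables. A coordinate becomes visible only after accumulating a gradient of order $L$. The population gradient has bounded Euclidean norm, so it activates $O(t^2/L^2)$ coordinates by time $t$. Sampling noise of size $\lambda$ activates none before a time of order $L/\lambda$. Theorem 1 shows that stationarity is reached first.

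For Theorem 5, the risk splits into rank-one tensor approximation problems. In each of them, the first window moves the risk strictly below that of the zero predictor. Below that level, every approximate stationary point is nearly a global minimizer.

## 5 Examples

### 5.1 Networks of any depth

Let $\ell=\varphi(\mathbf W^\top\mathbf A,\mathbf v;Y)$, where the first layer $\mathbf W$ has $d$ columns and $\mathbf v\in\mathbb R^{d'}$ collects the other parameters. Suppose that $\varphi\ge0$, and that $\varphi$ and its first two derivatives in $(\mathbf W^\top\mathbf A,\mathbf v)$ are bounded when $\mathbf v$ lies in the box. A tanh network with the logistic loss has this form.

Suppose also that $\|\mathbf u^\top\mathbf A\|_{L^q}\le C\sqrt q\,\|\mathbf u\|_2$ for all $\mathbf u$, and start from $\mathbf W=\mathbf 0$. The chain rule and the Cauchy–Schwarz inequality give Assumption 1 with $\mathcal D=\mathcal X$, $\nu=1$, and $\Lambda$ independent of the number of inputs. Thus Theorem 3 applies, whatever the law of $Y$ given $\mathbf A$.

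If $\mathbb E[A_i\mid\mathbf A_{\mathcal I},Y]=0$ for all $i\notin\mathcal I$, then $\mathbf v$ and the rows of $\mathbf W$ in $\mathcal I$ form an invariant set, once $\Lambda\ge d|\mathcal I|+d'$. The weights on all other inputs then have total mass at most $\delta$.

### 5.2 Phase retrieval with correlated measurements

Let $\mathbf A\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where the eigenvalues of $\boldsymbol\Sigma$ lie between two positive constants. Let the noise be centered, independent of $\mathbf A$, and of sub-exponential norm $\sigma$. Let $\mathbf x^\star$ be $k$-sparse with $\mathbf x^{\star\top}\boldsymbol\Sigma\mathbf x^\star=1$. Writing $b=\mathbf x^\top\boldsymbol\Sigma\mathbf x$ and $\rho=\mathbf x^\top\boldsymbol\Sigma\mathbf x^\star$, we have

$$f(\mathbf x)-f^\star=\tfrac34(b-1)^2+(b-\rho^2)\ge\tfrac23-\rho^2,\qquad\nabla f(\mathbf x)=\boldsymbol\Sigma\big((3b-1)\mathbf x-2\rho\mathbf x^\star\big).$$

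Start from a sparse point with $f(\mathbf X^0)\le f^\star+\frac23-c/k$, such as the initialization of [23] when $\boldsymbol\Sigma=\mathbf I$. Let $R$ be a large multiple of $\sqrt k$, and let $\mathcal D$ be a Euclidean ball of constant radius. Assumption 1 holds with constant $H$ and with $\Lambda$ polynomial in $k$ and $1+\sigma$. The iterates stay in $\mathcal D$ by Lemma 8 below, so they are never clipped.

In the range of Assumption 2(a), we have $\rho^2\ge c/(2k)$ and $|b-1|\le1$. Take $\mathbf y=\mathbf 0$ if $b\ge1$, and $\mathbf y=2\mathbf x^\star/\rho$ otherwise. Then

$$\langle\nabla f(\mathbf x),\mathbf x-\mathbf y\rangle\ge3|b-1|+2(b-\rho^2)\ge f(\mathbf x)-f^\star.$$

Part (b) holds with constant $\gamma,r,\mu$, since $\nabla^2f(\pm\mathbf x^\star)\succeq2\boldsymbol\Sigma$ and the third derivative is bounded on $\mathcal D$. Hence Theorem 4 applies without any incoherence condition on $\boldsymbol\Sigma$.

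## 6 Proofs

### 6.1 Proof of Theorem 1

We allow inexact gradients $\mathbf G^t=\nabla f(\mathbf X^t)+\boldsymbol\xi^t$, and write $\mathbf V^t=\mathbf X^{t+1}-\mathbf X^t$. Clipping can only shorten a step, so $\Theta_i^{t+1}-\Theta_i^t=-\kappa_i^t\eta G_i^t$ with $\kappa_i^t\in[0,1]$. By the mean value theorem,

$$V_i^t=-\eta\omega_i^tG_i^t,\qquad0\le\omega_i^t\le\beta\max\{\cosh\Theta_i^t,\cosh\Theta_i^{t+1}\}\le2R.\tag{12}$$

Define the dissipation and the accumulated error by

$$d_t=\eta\sum_i\omega_i^t(G_i^t)^2,\qquad\mathcal E_T=\frac\eta2\sum_{t<T}\|\boldsymbol\omega^t\|_1\|\boldsymbol\xi^t\|_\infty^2.$$

Then $\langle\mathbf G^t,\mathbf V^t\rangle=-d_t$ and $\|\mathbf V^t\|_2^2\le2R\eta d_t$.

**Lemma 6.** *Let $\eta\le1/(4HR)$, and let $\nabla f$ be $H$-Lipschitz on each segment $[\mathbf X^t,\mathbf X^{t+1}]$ with $t<T$.*

*(a) For $t'\le t\le T$, we have $f(\mathbf X^t)\le f(\mathbf X^{t'})-\frac14\sum_{u=t'}^{t-1}d_u+\mathcal E_T$.*

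*Suppose further that $\eta\epsilon\le L$ and $\|\boldsymbol\xi^t\|_\infty\le\epsilon/4$ for $t<T$. Let $W=\lceil4L/(\eta\epsilon)\rceil$.*

*(b) If $W\le t\le T$ and $\sum_{u=t-W}^{t-1}\|\mathbf V^u\|_2\le\epsilon/(4H)$, then $\mathbf X^t$ is $\epsilon$-stationary for $f$.*

*(c) If $f(\mathbf X^0)-f(\mathbf X^T)\le\Delta$, then the number of $t\le T$ at which $\mathbf X^t$ is not $\epsilon$-stationary for $f$ is at most (6), with $\Delta+\mathcal E_T$ in place of $\Delta$.*

*Proof.* (a) Smoothness and $|G_i\xi_i|\le(G_i^2+\xi_i^2)/2$ give

$$f(\mathbf X^{u+1})-f(\mathbf X^u)\le\langle\mathbf G^u-\boldsymbol\xi^u,\mathbf V^u\rangle+\frac H2\|\mathbf V^u\|_2^2\le-\frac{d_u}2+\frac\eta2\|\boldsymbol\omega^u\|_1\|\boldsymbol\xi^u\|_\infty^2+HR\eta d_u.$$

Use $HR\eta\le1/4$ and sum over $u$.

(b) Throughout the window, $\|\nabla f(\mathbf X^u)-\nabla f(\mathbf X^t)\|_2\le\epsilon/4$. Suppose that $\partial_if(\mathbf X^t)<-\epsilon$. Then $G_i^u\le-\epsilon/2$, so $\Theta_i^{u+1}\ge\min\{L,\Theta_i^u+\eta\epsilon/2\}$ at each of the $W$ steps. Since $W\eta\epsilon/2\ge2L$, we get $\Theta_i^t=L$, that is, $X_i^t=R$. The other sign is symmetric.

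(c) Let $t\ge W$ be a time at which $\mathbf X^t$ is not $\epsilon$-stationary. By (b) and the Cauchy–Schwarz inequality,

$$\sum_{u=t-W}^{t-1}\|\mathbf V^u\|_2^2\ge\frac{\epsilon^2}{16H^2W}.$$

Each step lies in at most $W$ windows, and (a) gives $\sum_{u<T}\|\mathbf V^u\|_2^2\le8R\eta(\Delta+\mathcal E_T)$. The count is therefore at most $W+128H^2R\eta W^2(\Delta+\mathcal E_T)/\epsilon^2$. Finally, $W\le5L/(\eta\epsilon)$. ∎

Theorem 1 is part (c) with $\boldsymbol\xi^t=\mathbf 0$ and $T\to\infty$.

### 6.2 Proof of Theorem 3

We start with two supporting lemmas. Write $\boldsymbol\xi(\mathbf x)=\nabla F(\mathbf x)-\nabla f(\mathbf x)$ and $\boldsymbol\xi^t=\boldsymbol\xi(\mathbf X^t)$. The first lemma is a standard net argument, given in Appendix B.

**Lemma 7.** *Let $L\ge c_1\log(nm\Lambda)$ and $s\ge1$. Let $\mathcal K$ be a deterministic set that contains a $4\delta$-net of itself in $\ell_1$ with at most $e^{sL}$ points, and on which Assumption 1(b,c) holds. Put $\lambda=c\Lambda(sL)^{\nu+1/2}/\sqrt m$, and suppose $\lambda\le1$. With probability at least $1-n^{-10}$, we have $\frac1m\sum_jK(Z_j)\le\delta^{-1/3}$ and*

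$$\|\boldsymbol\xi(\mathbf x)\|_\infty\le\lambda,\qquad\|\boldsymbol\xi(\mathbf x)-\boldsymbol\xi(\mathbf y)\|_\infty\le\lambda\|\mathbf x-\mathbf y\|_2+\sqrt\delta\tag{13}$$

*for all $\mathbf x,\mathbf y\in\mathcal K$. The second inequality of Assumption 1(b) is needed only for the second bound.*

Let $\mathcal D_s$ be the set of points of $\mathcal D$ within $\ell_1$-distance $\delta$ of an $s$-sparse vector in $\mathcal X$. Placing a grid on each support covers it by $(2n^2R/\delta)^s\le e^{sL}$ balls of radius $2\delta$. So Lemma 7 applies to $\mathcal D_s$, and we work on its event.

Below, $s$ is at most a fixed power of $\Lambda L/\epsilon$. By increasing $c_2$, we can thus make $\lambda$ smaller than any fixed negative power of $\Lambda L/\epsilon$. We also record that

$$n\beta\cosh(L/2)=\frac{nR}{2\sinh(L/2)}\le\delta.\tag{14}$$

We treat two cases together: the *general case*, and the *invariant case*, in which an invariant set with $|\mathcal S|\le s$ is given. Define

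$$P_t=\eta\sum_{u<t}\|\nabla f(\mathbf X^u)\|_2,\qquad Q_t=\eta\sum_{u<t}\|\boldsymbol\xi^u\|_\infty.$$

Call $t$ *admissible* if $Q_t\le L/4$ and, in addition,

- $\Lambda+(4P_t/L)^2\le s$ in the general case;
- $\eta t\Lambda\delta\le1$ in the invariant case.

**Lemma 8.** *Suppose that $\lambda\le1/(\Lambda^2sL)$ and that $t$ is admissible. Then there is a set $\mathcal A$ with $|\mathcal A|\le s$, equal to $\mathcal S$ in the invariant case, such that $|\Theta_i^u|\le L/2$ for all $i\notin\mathcal A$ and $u\le t$. Moreover, $\mathbf X^u\in\mathcal D_s$ for $u\le t$, $\mathcal E_t\le1/\Lambda$, and for $u<t$,*

$$\|\boldsymbol\omega^u\|_1\le4Rs,\qquad\|\mathbf V^u\|_2<1/\Lambda.$$

*Proof.* We use induction on $t$, the case $t=0$ being clear. If $t$ is admissible, so is $t-1$. The induction hypothesis and Lemma 6(a) give $f(\mathbf X^u)\le f(\mathbf X^0)+1/\Lambda$ and $\|\boldsymbol\xi^u\|_\infty\le\lambda$ for $u<t$.

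In the general case, put $\Gamma_i=\eta\sum_{u<t}|\partial_if(\mathbf X^u)|$, so that $\|\boldsymbol\Gamma\|_2\le P_t$. Let $\mathcal A$ consist of the support of $\mathbf X^0$ and the indices with $\Gamma_i>L/4$. Then $|\mathcal A|\le s$, and $|\Theta_i^u|\le\Gamma_i+Q_t\le L/2$ outside $\mathcal A$.

In the invariant case, let $u<t$ and set the entries of $\mathbf X^u$ outside $\mathcal S$ to zero. By (14), this moves the point by at most $\delta$, so it stays in $\mathcal D$. Hence $|\partial_if(\mathbf X^u)|\le\Lambda\delta$ for $i\notin\mathcal S$, and $|\Theta_i^t|\le1+Q_t\le L/2$.

In both cases, (12) and (14) give $\|\boldsymbol\omega^u\|_1\le2Rs+\delta\le4Rs$ for $u<t$. Therefore

$$\|\mathbf V^u\|_2\le\eta(2R\Lambda+4Rs\lambda)<1/\Lambda.$$

It follows that $\mathbf X^t\in\mathcal D$, and then $\mathbf X^t\in\mathcal D_s$ by (14). Finally, $\mathcal E_t\le2Rs\lambda Q_t\le1/\Lambda$. ∎

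*Proof of Theorem 3.* Let $\mathcal T=C\Lambda^5L^2/\epsilon^5$, with $C$ a large universal constant, and let $T=\lfloor\mathcal T/\eta\rfloor+1$. In the general case, take

$$s=\Big\lceil\big(16\Lambda\mathcal T/L+L\sqrt\Lambda\big)^2\Big\rceil.\tag{15}$$

In the invariant case, take any $s\ge1$ with $|\mathcal S|\le s\le\Lambda$.

**Step 1: sparsity.** If $t<T$ is admissible, then Lemma 8 and (13) give $P_{t+1}\le2\Lambda\mathcal T$ and $Q_{t+1}\le2\lambda\mathcal T\le L/4$. Also $\eta T\Lambda\delta\le m\Lambda\delta\le1$. By induction, $T$ is admissible.

**Step 2: few non-stationary times.** Let $\mathcal I$ be the set of $t<T$ at which $\mathbf X^t$ is not $\epsilon$-stationary for $F$. Since $\lambda\le\epsilon/8$, these points are not $(\epsilon/2)$-stationary for $f$. Lemma 6 gives

$$\eta|\mathcal I|\le c\Lambda^4L^2/\epsilon^4,\qquad\bar d:=\sum_{t<T}d_t\le8\Lambda,$$

where $c$ does not depend on $C$.

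**Step 3: the rule stops.** Suppose that $\widehat T\ge T$. Consider the smoothed $\ell_1$-norm $N_t=\beta\sum_i\cosh\Theta_i^t$. We have $N_0\le2\Lambda^2$. Put $\bar N=\max_{t\le T}N_t$.

Let $t<T$ with $t\notin\mathcal I$, and let $\mathcal J=\{i:|G_i^t|\le\epsilon\}$. Coordinates outside $\mathcal J$ are held at the boundary. They do not move, and they contribute non-positive terms to the left side of (5). Since (5) fails, $\sum_{i\in\mathcal J}G_i^tX_i^t>\epsilon$. If a coordinate $i\in\mathcal J$ is clipped, then $G_i^tX_i^t\le0$, because $\eta\epsilon\le L$. Convexity of $\cosh$ now gives

$$N_{t+1}-N_t\le\langle\mathbf X^t+\mathbf V^t,\boldsymbol\Theta^{t+1}-\boldsymbol\Theta^t\rangle\le-\eta\sum_{i\in\mathcal J}G_i^tX_i^t+\eta d_t\le-\eta\epsilon+\eta d_t.$$

For $t\in\mathcal I$, we use $\|\boldsymbol\omega^t\|_1\le2\bar N$ to get $|N_{t+1}-N_t|\le\|\mathbf V^t\|_1\le\sqrt{2\eta\bar Nd_t}$. These terms sum to at most

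$$\sqrt{2\eta|\mathcal I|\bar N\bar d}\le\bar N/2+\eta|\mathcal I|\bar d.$$

Put $C_0=N_0+\eta(1+|\mathcal I|)\bar d$. Summing the increments up to the time of the maximum gives $\bar N\le2C_0$. Summing them up to $T$ then gives $\eta\epsilon(T-|\mathcal I|)\le2C_0$. By Step 2, $\eta T\le c\Lambda^5L^2/\epsilon^5$, a contradiction for large $C$. Together with Step 1 and Lemma 8, this proves parts 1 and 2.

**Step 4: the population risk.** At $\widehat{\mathbf X}$, the two gradients differ by at most $\lambda$ in $\ell_\infty$, and $\lambda\|\widehat{\mathbf X}\|_1\le\lambda(Rs+1)\le\epsilon$. Part 3 follows from the stopping rule and Lemma 6(a). ∎

### 6.3 Proof of Theorem 4

Apply the preceding proof with $\epsilon=1/(4\Lambda^2)$. Take $s$ from (15) in the general case, and $s=k$ in the invariant case. Since $2\epsilon(1+\Lambda)<1/\Lambda$, comparing (7) with (8) shows that $f(\widehat{\mathbf X})<f^\star+\gamma$.

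At every admissible $t\ge\widehat T$, Lemmas 6(a) and 8 give $f(\mathbf X^t)\le f^\star+2\gamma$. So Assumption 2(b) applies. The steps are shorter than $r$, so the minimizer $\mathbf x^\star$ that it provides does not change with $t$. Write

$$\mathbf h_t=\mathbf X^t-\mathbf x^\star,\quad D_t=D_\Phi(\mathbf x^\star,\mathbf X^t),\quad r_\star=160\sqrt s\,\lambda_\star/\mu,\quad B=2L\sqrt k+2\sqrt s.$$

Note that $r_\star\ge1/(nm\Lambda)\ge\sqrt\delta$. Suppose that $t\ge\widehat T$ is admissible and that $\|\mathbf h_u\|_2>r_\star$ for all $\widehat T\le u\le t$. We bound $t$ and show that $t+1$ is admissible.

**Step 1: decrease of the Bregman divergence.** For these $u$, we have $\|\mathbf h_u\|_1\le\sqrt{2s}\|\mathbf h_u\|_2+\delta\le2\sqrt s\|\mathbf h_u\|_2$. By (13),

$$\|\boldsymbol\xi^u\|_\infty\le\lambda_\star+\lambda\|\mathbf h_u\|_2\le\frac{\mu\|\mathbf h_u\|_2}{8\sqrt s}.\tag{16}$$

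Hence $\langle\mathbf G^u,\mathbf h_u\rangle\ge\frac34\mu\|\mathbf h_u\|_2^2$. For $u<t$, we also have

$$d_u\le\eta\big(4R\|\nabla f(\mathbf X^u)\|_2^2+8Rs\|\boldsymbol\xi^u\|_\infty^2\big)\le5\eta RH^2\|\mathbf h_u\|_2^2\le\tfrac\mu4\|\mathbf h_u\|_2^2.$$

The three-point identity gives $D_{u+1}-D_u\le\langle\boldsymbol\Theta^{u+1}-\boldsymbol\Theta^u,\mathbf h_{u+1}\rangle$. Clipping only lowers this inner product, since $\mathbf x^\star\in\mathcal X$. Therefore

$$D_{u+1}-D_u\le-\eta\langle\mathbf G^u,\mathbf h_u\rangle+\eta d_u\le-\frac{\eta\mu}2\|\mathbf h_u\|_2^2.\tag{17}$$

A coordinate contributes at most $2L|h_{u,i}|$ to $D_u$ if $x_i^\star\ne0$, and at most $|h_{u,i}|$ otherwise. Also, $\nabla^2\Phi\succeq\mathbf I/(2R)$ on $\mathcal X$. Thus

$$\|\mathbf h_u\|_2^2/(4R)\le D_u\le B\|\mathbf h_u\|_2.\tag{18}$$

**Step 2: duration and accumulated distance.** By (17) and (18), $1/D_u$ grows by at least $\eta\mu/(2B^2)$ per step. After $\lceil2B/(\eta\mu r_\star)\rceil$ steps, $D_u\le Br_\star$. After as many further steps, (17) would make $D_u$ negative. Since $r_\star<r\le1$, it follows that

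$$\eta(t+1-\widehat T)\le\frac{5B}{\mu r_\star}\le\frac{L}{8\lambda_\star}.\tag{19}$$

The same two inequalities give $\eta\|\mathbf h_u\|_2\le(2B/\mu)\log(D_u/D_{u+1})$ for $u<t$. Summing, and using $B\le m$, we get

$$\eta\sum_{u=\widehat T}^t\|\mathbf h_u\|_2\le\eta+\frac{2B}\mu\log\frac{4RB}{r_\star^2}\le\frac{9B}\mu\log(nm\Lambda)\le\frac{BL}{32H}.\tag{20}$$

**Step 3: admissibility.** By (16), (19) and (20),

$$Q_{t+1}\le\lambda\mathcal T+L/8+\lambda BL\le L/4.$$

In the general case, (20) gives $P_{t+1}\le\Lambda\mathcal T+BL/32$. By (15), $4P_{t+1}/L\le\sqrt s/2$ and $\Lambda\le s/2$. In the invariant case, $\eta(t+1)\le\mathcal T+Lnm\le1/(\Lambda\delta)$. So $t+1$ is admissible in both cases.

The induction continues until $\|\mathbf h_t\|_2\le r_\star$, and (19) bounds the time this takes. ∎

### 6.4 Proof of Theorem 5

In this section, constants depend on $J$ and $\nu$. Put $\mathbf u_{jl}=\mathbf w_{jl}/\|\mathbf w_{jl}\|_2$, and let $\alpha_{jb}$ be the $j$-th Hermite coefficient of $g_b$. For unit vectors,

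$$\mathbb E[h_j(\mathbf A^\top\mathbf u)h_{j'}(\mathbf A^\top\mathbf u')]=\mathbf 1_{j=j'}(\mathbf u^\top\mathbf u')^j.$$

As in [11], this turns the risk into a sum of tensor approximation errors. Up to an additive constant,

$$f=\frac12\mathbb E(p-p^\star)^2=\frac12\sum_j\|\mathbf E_j\|^2,\qquad\mathbf E_j=\sum_lv_{jl}\mathbf u_{jl}^{\otimes j}-\sum_b\alpha_{jb}(\mathbf x_b^\star)^{\otimes j}.$$

Let $\mathbf E_j[\mathbf u]$ be the vector obtained by contracting $j-1$ factors of $\mathbf E_j$ with $\mathbf u$. Then

$$\partial_{v_{jl}}f=\langle\mathbf E_j,\mathbf u_{jl}^{\otimes j}\rangle,\qquad\nabla_{\mathbf w_{jl}}f=\frac{jv_{jl}}{\|\mathbf w_{jl}\|_2}(\mathbf I-\mathbf u_{jl}\mathbf u_{jl}^\top)\mathbf E_j[\mathbf u_{jl}].\tag{21}$$

A *block* is a pair $(j,\mathcal B)$, where $\mathcal B$ is one of the sets $\mathcal S_b$ if $j\ge2$, and $\mathcal B=\mathcal S$ if $j=1$. We divide the parameters into three kinds.

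- The parameters of a block are $v_{jl}$ and $(\mathbf w_{jl})_i$ for $l,i\in\mathcal B$.
- The entries $(\mathbf w_{jl})_l$ with $l\notin\mathcal S$ are *idle*.
- All other parameters are *spurious*. They start at zero.

When the spurious parameters vanish, $f$ is a constant plus a sum of at most $Jk$ block risks. Dropping the index $j$ from the parameters, each has the form

$$f_{\mathcal B}=\frac12\|\mathbf M-\alpha\mathbf x^{\otimes j}\|^2,\qquad\mathbf M=\sum_{l\in\mathcal B}v_l\mathbf u_l^{\otimes j},$$

where $|\alpha|\le1$ and $\mathbf x$ is a unit vector supported in $\mathcal B$. At such points, (21) shows that the population gradient vanishes in all idle and spurious coordinates.

The following lemma is proved in Appendix B. Related landscape results for Gaussian index models appear in [4].

**Lemma 9.** *Let $\gamma\in(0,1]$ and $0<\zeta\le1/(8jk^2)$. Consider a $\zeta^2$-stationary point of $f_{\mathcal B}$ with $0<\|\mathbf w_l\|_1\le3/2$ for all $l$. If $f_{\mathcal B}\le\alpha^2/2-\gamma$ at this point, then $\|\mathbf M-\alpha\mathbf x^{\otimes j}\|\le14k\sqrt j\,\zeta/\gamma$.*

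*Proof of Theorem 5.* Let $T=\lfloor2\mathcal T/\eta\rfloor$.

**Step 1: concentration.** Consider the part of the box where all weight vectors have norm at least $1/(2\sqrt k)$. There, the gradient and Hessian of each block risk are bounded by $H=(2k)^c$. The first two derivatives of $\ell$ are bounded by $(n+\|\mathbf A\|_2+|Y|)^c$. Consequently, Assumption 1(c) holds, with a larger $\nu$, where all these norms are at least $3/(4\sqrt k)$. To see this, use the second derivative for pairs within distance $1/(4\sqrt k)$, and the first derivative for other pairs.

Let $\mathcal K$ be the set of such points with spurious parameters $0$ and idle parameters $1$. It lies in a cube of dimension at most $s=Jk(k+1)$. On $\mathcal K$, the network and its partial derivatives are polynomials in $\mathbf A$ of degree at most $J$ and $L^2$-norm at most $(2k)^c$. Gaussian hypercontractivity, $\|P\|_{L^q}\le q^{J/2}\|P\|_{L^2}$ for such polynomials $P$, gives $\|\partial_i\ell\|_{L^q}\le(2k)^cq^c$. So the first bound of Lemma 7 holds on $\mathcal K$, with

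$$\lambda=(kL)^c/\sqrt m\le\mathcal T^{-5/4}.$$

**Step 2: confinement.** For a weight vector, put $\psi(\mathbf w)=\sum_i\sqrt{w_i^2+\beta^2}$. We show by induction that, up to time $T$:

- all spurious dual variables lie in $[-L/2,L/2]$;
- $1\le\psi(\mathbf w_{jl})\le3/2$ for every neuron;
- all idle parameters are positive.

Suppose this holds up to time $t<T$. By (14), applied with the number of parameters in place of $n$, the spurious parameters have total mass at most $\delta$. So the other entries of each weight vector have $\ell_1$-norm at least $3/4$, and Euclidean norm at least $3/(4\sqrt k)$.

Obtain $\bar{\mathbf X}^t\in\mathcal K$ by setting the spurious parameters to $0$ and then the idle ones to $1$. The first operation changes $\nabla F$ by at most $\delta^{2/3}\le\lambda$ in $\ell_\infty$, and the second does not change it. Hence

$$\|\mathbf G^t-\nabla f(\bar{\mathbf X}^t)\|_\infty\le2\lambda,\qquad\|\mathbf G^t\|_\infty\le2H.\tag{22}$$

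At time $t+1$, the spurious dual variables are therefore at most $4\lambda\mathcal T\le L/2$ in absolute value.

Scale invariance gives $\langle\mathbf w_{jl},\nabla_{\mathbf w_{jl}}F\rangle=0$. For $|a|\le1$, we have

$$0\le\cosh(\theta+a)-\cosh\theta-a\sinh\theta\le a^2\cosh\theta.$$

Before clipping, a step thus multiplies $\psi(\mathbf w_{jl})$ by a factor in $[1,1+4\eta^2H^2]$. Initially $1\le\psi\le1+\delta$, and $4T\eta^2H^2\le8H^2/\mathcal T\le1/4$. So $\psi$ stays in $[1,3/2]$, and the weights are never clipped. The idle parameters keep their sign, since they are at least $3/4$ and change by at most $8\eta H$. This completes the induction.

By (22), each block performs inexact mirror descent on its own risk, with errors at most $2\lambda$. Its steps are shorter than $1/(4\sqrt k)$. Lemma 6 therefore applies, with $\Delta\le1/2$ and $\mathcal E_T\le16k(k+1)\mathcal T^{-3/2}$.

**Step 3: leaving the zero predictor.** Fix a block, and set

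$$\epsilon'=\frac{\epsilon}{2Jk},\quad\epsilon_1=\frac{\sqrt{\epsilon'}}{2k^{J/2}},\quad\gamma=\frac{\epsilon_1^3}{2560H^2L},\quad\zeta=\frac{\gamma\sqrt{\epsilon'}}{14Jk^2}.$$

For large $c_2$, we have $\mathcal E_T\le\gamma\le\epsilon'/2$ and $2\lambda\le\zeta^2/4$. If $\alpha^2\le\epsilon'$, then $f_{\mathcal B}\le\epsilon'$ up to time $T$ by Lemma 6(a). So assume $\alpha^2>\epsilon'$.

Initially $\partial_{v_l}f_{\mathcal B}=-\alpha x_l^j$, which is at least $2\epsilon_1$ in absolute value for some $l$. Let $W=\lceil4L/(\eta\epsilon_1)\rceil$. Suppose that the path of the block up to time $W$ has length at most $\epsilon_1/(4H)$. At time $W$, this derivative then exceeds $\epsilon_1$ in absolute value while $|v_l|<2$, contradicting Lemma 6(b).

The path is therefore longer, and the Cauchy–Schwarz inequality gives

$$\frac14\sum_{u<W}d_u\ge\frac1{16\eta}\cdot\frac{\epsilon_1^2}{16H^2W}\ge2\gamma.$$

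By Lemma 6(a), $f_{\mathcal B}\le\alpha^2/2-\gamma$ at all times from $W$ to $T$.

**Step 4: convergence.** By Lemma 6(c), at most $cH^2L^2/(\eta\zeta^8)$ iterates of the block are not $\zeta^2$-stationary. For large $c_2$, one of the times between $W$ and $\mathcal T/\eta$ is therefore $\zeta^2$-stationary. Lemma 9 gives $f_{\mathcal B}\le\epsilon'/2$ at that time, and Lemma 6(a) gives $f_{\mathcal B}\le\epsilon'$ from then until $T$.

Summing over the blocks bounds the squared error at $\bar{\mathbf X}^t$ by $\epsilon$. Restoring the spurious parameters changes the network by at most $n^c\delta\le\sqrt\epsilon$ in $L^2$. The squared error of $p_t$ is thus at most $4\epsilon$. Running Steps 3 and 4 with $\epsilon/4$ in place of $\epsilon$ completes the proof. ∎

## 7 Conclusion

We have shown that early-stopped mirror descent adapts to sparsity in general smooth non-convex models. The bounded range of its dual variables forces true stationarity within a time quadratic in $\log(1/\beta)$, and this dependence is optimal. With a sample of size polylogarithmic in the dimension, sampling noise needs longer than that to activate a coordinate. This yields a stopping rule based on the training data, fast rates under a condition on the population landscape, and a global guarantee for a network with a data-independent initialization.

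Several questions remain open. We have not determined the best polynomial dependence of the sample size on the sparsity. The stopping rule is justified for Theorem 3, while the time in Theorem 4 is only shown to exist. Theorem 5 uses Gaussian inputs, Hermite activations and disjoint supports. Extending it would require new results on the population landscape.

# Appendix

Appendix A proves Theorem 2. Appendix B proves Lemmas 7 and 9.

## A Proof of Theorem 2

We use the Kusmin–Landau inequality [16]. It states that if the increments of a real sequence $(\phi_u)$ are monotone and lie in $[a,2\pi-a]$, with $a>0$, then $|\sum_{u<t}e^{\mathrm i\phi_u}|\le\cot(a/4)\le4/a$.

Let $q=\lfloor L/(32\epsilon^2)\rfloor$ and $n=q^2+2$. With $v=q^{-1}\sum_{i\ge3}x_i$, define

$$f(\mathbf x)=-\frac vq+\epsilon^2\Big(\sin\frac{x_1}\epsilon\cos\frac v\epsilon+\sin\frac{x_2}\epsilon\sin\frac v\epsilon\Big).$$

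On the box, $|f|\le4$, so $\Delta\le8$. In the orthonormal coordinates $(x_1,x_2,v)$, the absolute row sums of the Hessian are at most $4$, so $H\le4$. Start from $x_1=x_2=0$ and $x_i=1$ for $i\ge3$. Put $\zeta=2e^{-L/2}$. For large $c_1$, we have $q\epsilon\ge2$ and $q^4\zeta\le\epsilon/2$.

We prove by induction that $|\Theta_1^t|,|\Theta_2^t|\le L/2$ whenever $\eta t\le q^2/4$. Suppose this holds before time $t$. At those times, $|X_1^u|,|X_2^u|\le\zeta$, and hence $|\partial_vf+1/q|\le2\zeta$.

The coordinates $i\ge3$ share a dual value $\theta_u$. Compare it with $\bar\theta_u=\theta_0+u\eta/q^2$, and put $\bar v_u=q\beta\sinh\bar\theta_u$. For $u\le t$, we have $|\theta_u-\bar\theta_u|\le q\zeta/2\le1/4$. Both values lie within $1/2$ of $\theta_0$, where $\beta\cosh\theta<2$. So these coordinates are not clipped, and $|v_u-\bar v_u|\le q^2\zeta$.

The increments of $\bar v_u/\epsilon$ are increasing and lie in $[\eta/(q\epsilon),2\eta/(q\epsilon)]\subseteq(0,1]$. At time $u<t$, the complex number $\partial_1f+\mathrm i\,\partial_2f$ differs from $\epsilon e^{\mathrm i\bar v_u/\epsilon}$ by at most $2q^2\zeta$. The Kusmin–Landau inequality gives, before clipping,

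$$|\Theta_1^t+\mathrm i\,\Theta_2^t|\le\eta\epsilon\cdot\frac{4q\epsilon}\eta+\frac{q^2}4\cdot2q^2\zeta\le\frac L8+1\le\frac L2.$$

This closes the induction.

At all these times, the first two coordinates are interior, and

$$\max\{|\partial_1f|,|\partial_2f|\}\ge\epsilon\cos(\zeta/\epsilon)/\sqrt2>\epsilon/2.$$

Finally, $q^2/(4\eta)\ge cL^2/(\eta\epsilon^4)$. ∎

## B Proof of supporting lemmas

*Proof of Lemma 7.* For i.i.d. copies $U_j$ of a random variable $U$ and $q\ge2$, symmetrization and Khintchine's inequality give

$$\Big\|\frac1m\sum_j(U_j-\mathbb EU)\Big\|_{L^q}\le2\sqrt{q/m}\,\|U\|_{L^q}.$$

Take $q=3sL$. Apply this to $\partial_i\ell(\mathbf x;Z)$ and to $\partial_i\ell(\mathbf x;Z)-\partial_i\ell(\mathbf y;Z)$, for all $i$ and all net points $\mathbf x,\mathbf y$. By Markov's inequality and a union bound, we have on the net

$$\|\boldsymbol\xi(\mathbf x)\|_\infty\le\lambda/2,\qquad\|\boldsymbol\xi(\mathbf x)-\boldsymbol\xi(\mathbf y)\|_\infty\le\lambda\|\mathbf x-\mathbf y\|_2,$$

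except with probability $2ne^{2sL}e^{-3sL}\le n^{-11}$.

Markov's inequality also gives $\frac1m\sum_jK(Z_j)\le n^{11}(n\Lambda)^\nu\le\delta^{-1/3}$, except with probability $n^{-11}$. On this event, moving to the nearest net point changes $\boldsymbol\xi$ by at most $8\delta^{2/3}$. For large $c_1$, we have $8\delta^{2/3}\le\lambda/2$ and $16\delta^{2/3}+8\delta\le\sqrt\delta$. This proves (13). ∎

*Proof of Lemma 9.* Put $\mathbf E=\mathbf M-\alpha\mathbf x^{\otimes j}$, $a_l=\langle\mathbf E,\mathbf u_l^{\otimes j}\rangle$ and $\rho_l=\mathbf u_l^\top\mathbf x$. Decompose $\mathbf M=\tau\mathbf x^{\otimes j}+\mathbf M_\perp$, with $\mathbf M_\perp$ orthogonal to $\mathbf x^{\otimes j}$.

The weights are interior, so stationarity gives $\|\nabla_{\mathbf w_l}f_{\mathcal B}\|_\infty\le\zeta^2$. For each $l$, either $|a_l|\le\zeta^2$ or $v_la_l=-2|a_l|$. In particular, $v_la_l\le2\zeta^2$.

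**Step 1: the orthogonal part is small.** Let $\mathbf M'$ be obtained by applying $\mathbf I-\mathbf x\mathbf x^\top$ to the first factor of $\mathbf M$. Then $\|\mathbf M'\|^2=\langle\mathbf E,\mathbf M'\rangle$. By (21), this equals

$$\sum_l(1-\rho_l^2)v_la_l-\sum_l\frac{\rho_l\|\mathbf w_l\|_2}j\,\mathbf x^\top\nabla_{\mathbf w_l}f_{\mathcal B}.$$

The second sum is at most $2k^{3/2}\zeta^2$ in absolute value. Therefore

$$\|\mathbf M'\|^2+\sum_l(1-\rho_l^2)\max\{-v_la_l,0\}\le4k^2\zeta^2.\tag{23}$$

The projections on the $j$ factors commute, and $\mathbf M$ is symmetric. Hence $\|\mathbf M_\perp\|^2\le j\|\mathbf M'\|^2$, and $\|\mathbf M_\perp\|\le2k\sqrt j\,\zeta$.

**Step 2: the parallel part is correct.** We use the identity

$$\sum_lv_la_l=\langle\mathbf E,\mathbf M\rangle=\tau(\tau-\alpha)+\|\mathbf M_\perp\|^2.\tag{24}$$

Suppose first that $|a_l|\le\zeta$ for all $l$. Then (24) gives $|\tau||\tau-\alpha|\le2k\zeta+4jk^2\zeta^2\le3k\zeta$. Also,

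$$\gamma\le\alpha^2/2-(\tau-\alpha)^2/2\le\alpha\tau\le|\tau|.$$

Hence $|\tau-\alpha|\le3k\zeta/\gamma$.

Suppose instead that $|a_l|>\zeta$ for some $l$. Then $v_la_l=-2|a_l|$, and (23) gives $1-\rho_l^2\le2k^2\zeta$. It follows that $|\rho_l|^j\ge3/4$, so $|a_l|\ge\frac34|\tau-\alpha|-\|\mathbf M_\perp\|$. The left side of (24) is therefore at most

$$-\tfrac32|\tau-\alpha|+2\|\mathbf M_\perp\|+2k\zeta^2.$$

The right side is at least $\alpha(\tau-\alpha)\ge-|\tau-\alpha|$. Thus $|\tau-\alpha|\le4\|\mathbf M_\perp\|+4k\zeta^2\le12k\sqrt j\,\zeta$.

In both cases, $\|\mathbf E\|\le|\tau-\alpha|+\|\mathbf M_\perp\|\le14k\sqrt j\,\zeta/\gamma$. ∎
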